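# Optimal Method with Batching for Finite-Sum Variational Inequalities on the Simplex: Complexity $(M/\varepsilon)^{2/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance reduction solves a monotone variational inequality with $M$ summands in about $M+\sqrt M/\varepsilon$ oracle calls. This is optimal in the Euclidean setting. We show that it is not optimal on the simplex. If the summands have Lipschitz Jacobians, as every sum of matrix games does, then $\tilde O(M+(M/\varepsilon)^{2/3})$ calls suffice. The method uses only operator values, allows arbitrary convex constraints and a composite term, and keeps this complexity for batches of size up to $M^{2/3}$. We prove matching lower bounds for all randomized methods. Up to logarithms, this determines the complexity for every batch size.

**Keywords:** variational inequalities · finite-sum problems · batching · matrix games · lower bounds

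## 1 Introduction

We study the variational inequality

$$\text{find } x^*\in\mathcal X:\quad \langle F(x^*),x-x^*\rangle+g(x)-g(x^*)\ge0\quad\text{for all }x\in\mathcal X,\tag{1}$$

where $\mathcal X$ is a closed convex subset of the probability simplex $\triangle^d$, the function $g$ is convex, and the monotone operator $F$ is a finite sum:

$$F(x)=\frac1M\sum_{m=1}^MF_m(x).\tag{2}$$

Two examples show what this formulation covers.

**Example 1 (Sum of matrix games).** Consider

$$\min_{x\in\triangle^{d_1}}\max_{y\in\triangle^{d_2}}\ \frac1M\sum_{m=1}^Mx^\top A_my,\tag{3}$$

where each bounded matrix $A_m$ describes one scenario or one client. The point $z=(z_1,z_2)=(x/2,y/2)$ lies in a simplex. Taking $F_m(z)=4(A_mz_2,-A_m^\top z_1)$ and $g=0$ gives (1)+(2).

**Example 2 (Saddle point with $\ell_1$ constraints).** The substitution $x=R(x^+-x^-)$ represents the $\ell_1$-ball of radius $R$ by a simplex. Hence (1) includes convex-concave problems on $\ell_1$-bounded sets. One instance is sparse logistic regression for the worst of several populations:
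$$\min_{\|x\|_1\le R}\ \max_{y\in\triangle}\ \frac1M\sum_{m}\sum_iy_i\ln\big(1+e^{\langle a_{m,i},x\rangle}\big).$$

For the Euclidean setting, Pichugin, Pechin, Beznosikov and Gasnikov [14] showed that the complexity $\sqrt M/\varepsilon$ survives batching, and they asked for a non-Euclidean version. One appeared in [15], with the same complexity for batches of size up to $\sqrt M$. However, the lower bounds that support this rate [7, 19] are Euclidean, and they do not apply to the simplex. This leads to our goal:

> *Determine the oracle complexity of (1)+(2) in the geometry of the simplex, and find a method that attains it for the largest possible batches.*

**Our contribution and related works.** Mirror Prox [13] needs $\tilde O(1/\varepsilon)$ evaluations of the full operator. Variance reduction [1, 4] lowers the dependence on $M$ to $\sqrt M$. An optimistic step with negative momentum makes this compatible with batching [11, 14, 15].

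For a single matrix game, Karmarkar, O'Carroll and Sidford [9] showed that $\tilde O(\varepsilon^{-2/3})$ matrix-vector products suffice. This is optimal for deterministic [10] and randomized [20] methods. Their method is designed for bilinear problems, and on (3) it costs $\tilde O(M\varepsilon^{-2/3})$ calls.

We prove that for summands with Lipschitz Jacobians the complexity is $\tilde\Theta(M+(M/\varepsilon)^{2/3})$; see Table 1.

- The upper bound improves on variance reduction by the factor $(\varepsilon\sqrt M)^{-1/3}$ throughout the range $\varepsilon<M^{-1/2}$. It improves on [9] by $M^{1/3}$. For example, at $\varepsilon=1/M$ the earlier bounds are $M^{3/2}$ and $M^{5/3}$, and ours is $M^{4/3}$.
- The method handles nonlinear operators and arbitrary $\mathcal X$ and $g$. It therefore extends the $\varepsilon^{-2/3}$ rate beyond games even when $M=1$.
- The lower bound $\tilde\Omega((M/\varepsilon)^{2/3})$ already holds for (3) when $\varepsilon$ is below $M^{-1/2}$ by a logarithmic factor. It needs no linear-span assumption.

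**Table 1.** Oracle calls needed to reach gap $\varepsilon$ on the simplex, without logarithmic factors. Here $b$ is the batch size and $L$ is a common smoothness constant of the summands.

| Reference | Complexity | Additional assumptions |
|---|---|---|
| Nemirovski [13] | $ML/\varepsilon$ | full batch |
| Alacaoglu and Malitsky [1] | $M+\sqrt{bM}\,L/\varepsilon$ | |
| Pichugin et al. [15] | $M+\sqrt M\,L/\varepsilon$ | $b\le\sqrt M$ |
| Karmarkar et al. [9] | $M(L/\varepsilon)^{2/3}$ | matrix games, full batch |
| **Theorem 1** | $M+(ML/\varepsilon)^{2/3}$ | Lipschitz Jacobians, $b\le M^{2/3}$ |
| Kornowski and Shamir [10], Wu and Fang [20] | $(L/\varepsilon)^{2/3}$ | lower bound, $M=1$ |
| **Theorem 2** | $M+(ML/\varepsilon)^{2/3}$ | lower bound |

## 2 Problem Setup and Assumptions

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The largest absolute entry of a matrix is $\|\cdot\|_{\max}$; this is its norm from $\ell_1$ to $\ell_\infty$. Square roots of vectors and the product $\odot$ act coordinatewise.

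**Assumption 1.**

- The function $g$ is convex and continuous on $\mathcal X$.
- The operator $F$ is monotone on $\mathcal X$. The summands need not be monotone.
- Each $F_m$ is differentiable, and for all $x,y\in\mathcal X$,
$$\|\nabla F_m(x)\|_{\max}\le\bar L,\qquad\|\nabla F_m(x)-\nabla F_m(y)\|_{\max}\le\bar L\|x-y\|_1.$$
- The operator $F$ satisfies the same two bounds with a constant $L\in(0,\bar L]$.

The first derivative bound is the Lipschitz condition of [15] for the $\ell_1$ norm. The second is our additional assumption, and it is automatic for affine operators. A solution $x^*$ exists because $\mathcal X$ is compact.

An *oracle call* returns $F_m(x)$ for one index and one point. Jacobians are not available. A *round* evaluates a batch of at most $b$ summands at a common point, where $1\le b\le M$. An iteration of the methods in [14, 15] takes $O(1)$ rounds on average. Computations with known data are treated as exact and free.

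After deleting the coordinates that vanish on $\mathcal X$, we may assume that $\mathcal X$ contains a strictly positive point. Define
$$h(x)=\sum_ix_i\ln x_i,\qquad V(x,y)=\sum_ix_i\ln\frac{x_i}{y_i},\qquad\rho(x,y)=\|\sqrt x-\sqrt y\|.$$
We use the standard inequalities
$$\rho(x,y)^2\le\min\{2,V(x,y)\},\qquad\|x-y\|_1\le2\rho(x,y),\tag{4}$$
and the identity
$$y-x=2\sqrt x\odot v+v\odot v,\qquad v=\sqrt y-\sqrt x.\tag{5}$$

## 3 Main Part

As a function of $\xi=\sqrt x$, each coordinate of $F_m$ is a scalar function whose gradient is bounded and Lipschitz in the Euclidean norm. Such a gradient can be learned from function values with a dimension-free total squared error.

Informally, suppose that a summand is evaluated $N$ times, at points about $N^{-1/2}$ apart. Its previous value predicts the next one with error $N^{-1/2}$, and this is what ordinary variance reduction uses. Adding a learned gradient lowers the error to about $N^{-1}$. The difficulty is that the gradient drifts as the iterates move. Two devices deal with this.

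**Momentum with a long memory.** For a run of $K$ iterations, let
$$\Phi_k(z)=\sum_{j=1}^K\frac{V(z,z^{k-j})}{j^2},\qquad\operatorname{prox}_k(\eta,y)=\arg\min_{z\in\mathcal X}\big\{\eta\langle y,z\rangle+\eta g(z)+\Phi_k(z)\big\}.$$
This pulls the iterate towards all earlier ones and limits its movement on every time scale.

**Registers.** Put $\ell=1+\lceil\log_2(K+1)\rceil$. A *block* is a set $\{i2^j,\dots,(i+1)2^j-1\}$ contained in $\{0,\dots,2^{\ell-1}-1\}$. Every time $k$ lies in exactly $\ell$ blocks.

A *register* $B$ stores one matrix $B_I$ for each block $I$, initially zero. Its value at time $k$ is $B[k]=\sum_{I\ni k}B_I$. The operation $B[k]\mathrel{+}=U$ adds $U/\ell$ to each of these $\ell$ matrices. Thus a correction takes full effect at once and is then gradually forgotten.

We keep a register $B_m$ for each summand and a register $C$ for the whole operator. The model of $\nabla F$ is chosen from the convex set
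$$\mathcal J=\{J:\ \|J\|_{\max}\le L,\ \ \langle Ju,u\rangle\ge0\text{ for all }u\in\mathcal X-\mathcal X\}.$$
By monotonicity and continuity, $\nabla F(x)\in\mathcal J$ for every $x\in\mathcal X$.

Finally, let $n=\lceil M/b\rceil$ and split the indices into nonempty groups $\mathcal M_1,\dots,\mathcal M_b$ of size at most $n$. We abbreviate
$$\xi^k=\sqrt{x^k},\qquad D_k=\operatorname{diag}(\xi^k),\qquad\delta_k=\rho(x^k,x^{k-1}),\qquad\rho_k=\rho(x^k,w^k).$$

---

**Algorithm 1.** Optimistic Method with Learned Jacobians and Batching

**Parameters:** $\alpha,\beta>0$, batch size $b$, number of iterations $K$.

**Initialization:** $x^0=z^0=z^{-1}=\dots=\arg\min_{\mathcal X}h$, $\ \Delta^0=F(x^0)$, $\ \rho_0=0$.

**For** $k=1,\dots,K$:

1. Set $w^k=x^{n\lfloor(k-1)/n\rfloor}$. If $n$ divides $k-1$, compute and store all $F_m(w^k)$.
2. Choose $J^k\in\arg\min_{J\in\mathcal J}\|D_{k-1}JD_{k-1}-C[k-1]\|$. Perform $C[k-1]\mathrel{+}=D_{k-1}J^kD_{k-1}-C[k-1]$.
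3. Find $x^k$ such that
$$x^k=\operatorname{prox}_k\big(\eta_k,\ \Delta^{k-1}+J^k(x^k-x^{k-1})\big),$$
where $\eta_k=\alpha/r_k$ and $r_k=\max\{K^{-1/2},\ \delta_k,\ \beta\rho_k,\ \beta\rho_{k-1}\}$.
4. Draw $m_j^k\in\mathcal M_j$ uniformly and independently, and set $S^k=\{m_1^k,\dots,m_b^k\}$.
5. For $m\in S^k$, compute the following, with both set to zero if $\rho_k=0$:
$$v^k=\frac{\xi^k-\sqrt{w^k}}{\rho_k},\qquad e_m^k=\frac{F_m(x^k)-F_m(w^k)}{\rho_k}-B_m[k]v^k.$$
6. Set $\displaystyle\Delta^k=F(w^k)+\frac{\rho_k}M\Big(\sum_{m=1}^MB_m[k]v^k+\sum_{j=1}^b|\mathcal M_j|\,e^k_{m_j^k}\Big)$.
7. Set $z^k=\operatorname{prox}_k(\eta_k,\Delta^k)$.
8. For $m\in S^k$, perform $B_m[k]\mathrel{+}=e_m^k(v^k)^\top$.
9. Perform $C[k-1]\mathrel{+}=\frac12D_{k-1}p^k(s^k)^\top$, where
$$p^k=\frac{\Delta^k-\Delta^{k-1}-J^k(x^k-x^{k-1})}{r_k},\qquad s^k=\frac{\xi^k-\xi^{k-1}}{r_k}.$$

**Output:** $\bar x=\sum_k\eta_kx^k/\sum_k\eta_k$.

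---

The right-hand side in line 3 is a continuous function of $x^k\in\mathcal X$, so a solution exists by Brouwer's theorem. Lines 2 and 3 make no oracle calls. Line 2 is a convex problem. For a fixed stepsize, line 3 is a strongly monotone variational inequality with known data, and the stepsize is found by a scalar search.

Several ingredients have earlier sources. The optimistic step and the reference point $w^k$ follow [11, 14]. Learning a reweighted matrix in the Frobenius norm, and using several proximal centers to limit its drift, are ideas of [9]. Online learning of a monotone Jacobian model appears in [8], and the implicit stepsize rule is modelled on [12]. Control variates built from approximate Hessians were used for minimization in [6].

What we add is a control variate that tracks every row of every drifting Jacobian separately. This bounds the accumulated noise in each coordinate, including coordinates on which the iterates put almost no weight. Such a bound is needed for the convergence criterion
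$$\operatorname{Gap}(x)=\max_{u\in\mathcal X}\big[\langle F(u),x-u\rangle+g(x)-g(u)\big].$$
In Example 1 this is the duality gap.

**Theorem 1.** *Let Assumption 1 hold and let $\sigma\in(0,1)$. Run Algorithm 1 with*
$$\alpha=\frac1{6400\,\lambda\Lambda L},\qquad\beta=\frac{\sqrt M\,\bar L}{bL},\qquad\text{where}\quad\Lambda=9\ell^2(1+\ln d),\quad\lambda=\Big\lceil\log_4\frac{2d+1}\sigma\Big\rceil.$$
*Then, with probability at least $1-\sigma$,*
$$\operatorname{Gap}(\bar x)=O\left(\lambda\,\ell^4(1+\ln d)^{5/2}\left[\frac L{K^{3/2}}+\frac{M\bar L}{(bK)^{3/2}}\right]\right).$$

The proof is in Appendix A. Each iteration takes one round, and a new reference point takes $n$ rounds once every $n$ iterations. The total is at most $2K+n$ rounds. From now on, a tilde hides powers of $\log(dM\bar L/(\varepsilon\sigma))$.

**Corollary 1.** *Algorithm 1 reaches gap $\varepsilon$ with probability at least $1-\sigma$ in*
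$$\tilde O\left(\frac Mb+\frac1b\Big(\frac{M\bar L}\varepsilon\Big)^{2/3}+\Big(\frac L\varepsilon\Big)^{2/3}\right)\tag{6}$$
*rounds. For every $b\le(M\bar L/L)^{2/3}$ it makes $\tilde O\big(M+(M\bar L/\varepsilon)^{2/3}\big)$ oracle calls.*

Each of the three terms in (6) is necessary.

**Theorem 2.** *There are absolute constants $c,c'>0$ with the following property. Let $\bar L/\sqrt M\le L\le\bar L$, $\ \varepsilon\le L/2$ and $d\ge c'(\bar L/\varepsilon)^{2/3}$. Suppose that a randomized method reaches gap $\varepsilon$ with probability at least $2/3$ on every problem satisfying Assumption 1. Then in the worst case it needs at least*
$$c\left(M+\frac{(M\bar L/\varepsilon)^{2/3}}{\ln^{4/3}(M\bar L/\varepsilon)}\right)\ \text{oracle calls}\qquad\text{and}\qquad\frac{c\,(L/\varepsilon)^{2/3}}{\ln^{4/3}(L/\varepsilon)}\ \text{rounds}.$$
*This remains true when $g=0$ and all summands are affine and monotone.*

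The proof is in Appendix B. In the range of Theorem 2, the bound (6) is therefore optimal for every $b$, up to logarithms. When $\varepsilon\le\bar L/\sqrt M$, batching gives a linear speedup until $b\approx(M\bar L/L)^{2/3}$ and no speedup beyond that.

## 4 Conclusion

For summands with Lipschitz Jacobians, the complexity of finite-sum monotone variational inequalities on the simplex is $\tilde\Theta(M+(M/\varepsilon)^{2/3})$. One method is optimal, up to logarithms, for all batch sizes.

These results concern oracle complexity. The auxiliary problems are more expensive than an ordinary proximal step, and we claim no gain in running time and report no experiments. The upper bound does not cover operators that are only Lipschitz. The lower bound on calls holds for any query pattern, while the separate bound on rounds uses the fact that a batch shares its evaluation point.

## References

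1. A. Alacaoglu, Y. Malitsky. Stochastic variance reduction for variational inequality methods. COLT, 2022.
2. W. N. Anderson, R. J. Duffin. Series and parallel addition of matrices. J. Math. Anal. Appl. 26, 1969.
3. M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.
4. Y. Carmon, Y. Jin, A. Sidford, K. Tian. Variance reduction for matrix games. NeurIPS, 2019.
5. N. Cesa-Bianchi, P. Long, M. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. IEEE Trans. Neural Networks 7, 1996.
6. R. Gower, N. Le Roux, F. Bach. Tracking the gradients using the Hessian: a new look at variance reducing stochastic methods. AISTATS, 2018.
7. Y. Han, G. Xie, Z. Zhang. Lower complexity bounds of finite-sum optimization problems: the results and construction. arXiv:2103.08280.
8. R. Jiang, A. Mokhtari. Online learning guided quasi-Newton methods with global non-asymptotic convergence. arXiv preprint, 2024.
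9. I. Karmarkar, L. O'Carroll, A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347.
10. G. Kornowski, O. Shamir. The oracle complexity of simplex-based matrix games: linear separability and Nash equilibria. COLT, 2025, and its revised arXiv version.
11. D. Kovalev, A. Beznosikov, A. Sadiev, M. Persiianov, P. Richtárik, A. Gasnikov. Optimal algorithms for decentralized stochastic variational inequalities. arXiv:2202.02771.
12. R. Monteiro, B. Svaiter. Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems. SIAM J. Optim. 22, 2012.
13. A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim. 15, 2004.
14. A. Pichugin, M. Pechin, A. Beznosikov, A. Gasnikov. Optimal analysis of method with batching for monotone stochastic finite-sum variational inequalities. arXiv:2401.07858.
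15. A. Pichugin, M. Pechin, A. Beznosikov, V. Novitskii, A. Gasnikov. Method with batching for stochastic finite-sum variational inequalities in non-Euclidean setting. arXiv:2408.06728.
16. A. Sankar, D. Spielman, S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. SIAM J. Matrix Anal. Appl. 28, 2006.
17. M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.
18. D. Tyler. A distribution-free M-estimator of multivariate scatter. Ann. Statist. 15, 1987.
19. Q. Zhou. Optimal oracle complexity for finite-sum monotone inclusions. arXiv:2610.05038.
20. W. Wu, C. Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095.

## A Proof of Theorem 1

We begin with three general lemmas. The first uses a dyadic decomposition, as in the Rademacher–Menshov inequality.

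**Lemma 1.** *Let $\theta_k$, $0\le k<2^{\ell-1}$, be vectors or matrices with $\|\theta_k\|\le1$. Suppose that*
$$\ell(1+2\mathcal G)\le\Lambda,\qquad\text{where}\quad\mathcal G=\sum_{t<k}\frac{\|\theta_k-\theta_t\|^2}{(k-t)^2}.$$

*(a) We have $\sum_i\max_k\theta_{k,i}^2\le\Lambda$.*

*(b) For any $k_0\le k_1\le\cdots$, we have $\sum_j\|\theta_{k_{j+1}}-\theta_{k_j}\|^2\le4\Lambda$.*

*(c) Fix $R>0$. Define the gain of an operation $B[k]\mathrel{+}=U$ as the resulting decrease of $\|B[k]-R\theta_k\|^2$. Every sequence of operations on an initially zero register has total gain at most $R^2\Lambda$.*

*Proof.* Let $\bar\theta_I$ be the average of $\theta_k$ over a block $I$. For the largest block put $\Theta_I=\bar\theta_I$. For the two halves $I,I'$ of any block put $\Theta_I=-\Theta_{I'}=(\bar\theta_I-\bar\theta_{I'})/2$. Then $\theta_k=\sum_{I\ni k}\Theta_I$.

By Jensen's inequality and the bound $|k-t|<2|I|$,
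$$\|\Theta_I\|^2+\|\Theta_{I'}\|^2\le\frac1{2|I|^2}\sum_{t\in I,\,k\in I'}\|\theta_k-\theta_t\|^2\le2\sum_{t\in I,\,k\in I'}\frac{\|\theta_k-\theta_t\|^2}{(k-t)^2}.$$
Each pair of times is separated by exactly one pair of halves. Hence $\ell\sum_I\|\Theta_I\|^2\le\Lambda$.

For (a), Cauchy–Schwarz gives $\theta_{k,i}^2\le\ell\sum_I\Theta_{I,i}^2$ for every $k$.

For (b), each difference is a signed sum of at most $2\ell$ terms $\Theta_I$. Each block occurs in at most two differences, because it is an interval. Apply Cauchy–Schwarz again.

For (c), consider the potential $\ell\sum_I\|B_I-R\Theta_I\|^2$. An operation changes it by $2\langle B[k]-R\theta_k,U\rangle+\|U\|^2$, which is minus the gain. The potential starts at most at $R^2\Lambda$ and stays nonnegative. ∎

The lemma is deterministic, so the targets $\theta_k$ may depend on the whole run. The next estimate is the usual one for least-mean-squares updates [5].

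**Lemma 2.** *If $\|v\|\le1$ and $e=(\Theta-B)v+\zeta$, then*
$$\|e\|^2\le2\big(\|B-\Theta\|^2-\|B+ev^\top-\Theta\|^2\big)+4\|\zeta\|^2.$$

*Proof.* The difference in parentheses equals $2\langle e,e-\zeta\rangle-\|e\|^2\|v\|^2$. This is at least $\|e\|^2-2\langle e,\zeta\rangle\ge\frac12\|e\|^2-2\|\zeta\|^2$. ∎

**Lemma 3.** *Let $X_1,X_2,\dots$ be a finite adapted sequence of random vectors with $\sum_j\|X_j\|^2\le a^2$ almost surely. Put $Y_t=\sum_{j\le t}(X_j-\mathbb E_{j-1}X_j)$. Then, for every integer $\lambda\ge1$,*
$$\mathbb P\big(\max_t\|Y_t\|>4\lambda a\big)\le4^{-\lambda}.$$

*Proof.* We use the John–Nirenberg stopping argument. After any stopping time, the remaining increment of $Y$ has conditional second moment at most $a^2$. By Doob's inequality, $Y$ later moves a distance $2a$ with conditional probability at most $1/4$. Restart at the first such moment. Single increments have norm at most $2a$, so each completed move has length at most $4a$. Exceeding $4\lambda a$ therefore requires at least $\lambda$ completed moves. ∎

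We now turn to the algorithm. Put $\omega=\sum_{j\le K}j^{-2}\ge1$ and
$$\mathcal E_t=\sum_{k=1}^t\big[\Phi_k(x^k)+\omega V(z^k,x^k)\big].$$
Let $\tau$ be the first $t$ with $\mathcal E_t>2\ell\ln d+2$, and let $\tau=K$ if there is none. The event $\{k\le\tau\}$ is determined before the batch $S^k$ is drawn.

**Lemma 4.** *The sequence $\theta_k=\xi^{\min(k,\tau)}$ satisfies the hypothesis of Lemma 1. Moreover,*
$$\sum_i\max_{k\le\tau}x_i^k\le\Lambda,\qquad\sum_{k\le\tau}\delta_k^2\le4\Lambda,\qquad\sum_{k\le\tau}\rho_k^2\le4n\Lambda.\tag{7}$$

*Proof.* By (4), $\rho(x^k,x^t)^2\le2V(x^k,z^t)+2V(z^t,x^t)$. Hence the pairs $t<k<\tau$ contribute at most $2\mathcal E_{\tau-1}$ to $\mathcal G$.

At most $j$ pairs $t<\tau\le k$ have $k-t=j$. These pairs contribute at most $2\sum_{j<2^{\ell-1}}1/j\le2\ell$. The remaining pairs contribute nothing. Since $\ell\ge2$,
$$\ell(1+2\mathcal G)\le\ell(9+8\ell\ln d+4\ell)\le\Lambda.$$

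The first two bounds in (7) now follow from Lemma 1(a,b). For the third, apply (b) to the indices $0,\ j,\ n,\ n+j,\ 2n,\dots$ and sum over $j=1,\dots,n$. ∎

Consequently, Lemma 1(c) applies to the targets $\Theta(x^{\min(k,\tau)})$ for any map $\Theta$ such that
$$\|\Theta(x)\|\le R,\qquad\|\Theta(x)-\Theta(y)\|\le R\,\rho(x,y).\tag{8}$$

Set $Q=160\lambda L\sqrt\Lambda$, so that $\alpha Q\sqrt\Lambda=1/40$.

**Lemma 5.** *For $k\le\tau$ we can write $\Delta^k-F(x^k)=\beta\rho_k\nu^k$, with $\nu^0=0$, so that with probability at least $1-\sigma$,*
$$\max_i\sum_{k\le\tau}(\nu_i^k)^2\le Q^2,\qquad\max_{u\in\mathcal X}\sum_{k=1}^\tau\eta_k\langle\Delta^k-F(x^k),u-x^k\rangle\le\frac12.\tag{9}$$

*Proof.* Define $e_m^k$ by line 5 for all $m$, whether sampled or not. These vectors are determined before $S^k$ is drawn.

Let $\Theta_m(x)=2\nabla F_m(x)\operatorname{diag}(\sqrt x)$. By Assumption 1 and (4), each row of $\Theta_m$ satisfies (8) with $R=6\bar L$.

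Expand $F_m(w^k)$ at $x^k$. The Taylor remainder is at most $2\bar L\rho_k^2$ in each coordinate, and the quadratic term of (5) contributes at most $\bar L\rho_k^2$. Therefore
$$e_m^k=(\Theta_m(x^k)-B_m[k])v^k+\zeta_m^k,\qquad\|\zeta_m^k\|_\infty\le3\bar L\rho_k.$$

Line 8 acts on each row separately. Apply Lemmas 1(c) and 2 to row $i$ of each register $B_m$, and sum over $m$. Using (7) and $bn\le2M$, we obtain for every $i$, on every run,
$$\sum_{k\le\tau}\sum_{m\in S^k}(e_{m,i}^k)^2\le72M\bar L^2\Lambda+36\bar L^2b\sum_{k\le\tau}\rho_k^2\le360M\bar L^2\Lambda.\tag{10}$$

Order the samples $(k,j)$ lexicographically and put
$$X^{k,j}=\mathbf 1\{k\le\tau\}\,\frac{|\mathcal M_j|}{\beta M}\,e^k_{m_j^k}.$$
Let $\nu^k$ be the sum over $j$ of these vectors, each centered by its conditional mean. Line 6 gives $\Delta^k-F(x^k)=\beta\rho_k\nu^k$ for $k\le\tau$. Since $|\mathcal M_j|\le2M/b$, inequality (10) implies
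$$\sum_{k,j}(X_i^{k,j})^2\le a^2\quad\text{for every }i,\qquad a=40L\sqrt\Lambda.$$

Let $t_k=\beta\rho_k/r_k\le1$, which is known before $S^k$ is drawn. We apply Lemma 3 to $2d+1$ sequences:

- for each $i$, the vectors in $\mathbb R^K$ with $X_i^{k,j}$ in position $k$ and zeros elsewhere;
- for each $i$, the scalars $t_kX_i^{k,j}$;
- the scalars $t_k\langle X^{k,j},x^k\rangle$.

For the last sequence, Jensen's inequality and (7) bound the sum of squares by $\sum_i\sum_{k,j}x_i^k(X_i^{k,j})^2\le\Lambda a^2$. Since $Q=4\lambda a$, with probability at least $1-\sigma$ the first part of (9) holds, together with
$$\Big\|\sum_kt_k\nu^k\Big\|_\infty\le Q,\qquad\Big|\sum_kt_k\langle\nu^k,x^k\rangle\Big|\le Q\sqrt\Lambda.$$
We have $\eta_k(\Delta^k-F(x^k))=\alpha t_k\nu^k$. Hence the second expression in (9) is at most $2\alpha Q\sqrt\Lambda\le1/2$. ∎

**Lemma 6.** *On the event (9), we have $\|p^k\|_\infty\le3Q$ for $k\le\tau$, and $\sum_{k\le\tau}\|D_kp^k\|^2\le136\Lambda Q^2$.*

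*Proof.* By the definition of $r_k$, the errors of $\Delta^k$ and $\Delta^{k-1}$ contribute at most $|\nu_i^k|+|\nu_i^{k-1}|$ to $|p_i^k|$. The remaining part is at most $2L\|x^k-x^{k-1}\|_1/r_k\le4L$. Hence $\|p^k\|_\infty\le2Q+4L\le3Q$.

Taylor's formula at $x^{k-1}$ and (5) give
$$p^k=2(\nabla F(x^{k-1})-J^k)D_{k-1}s^k+q^k,\qquad|q_i^k|\le|\nu_i^k|+|\nu_i^{k-1}|+4L\delta_k.$$
By (7) and (9),
$$\sum_{k\le\tau}\|D_{k-1}q^k\|^2\le3(2\Lambda Q^2+64L^2\Lambda)\le7\Lambda Q^2.$$

Let $\Theta(x)=\operatorname{diag}(\sqrt x)\nabla F(x)\operatorname{diag}(\sqrt x)$. The inequality
$$\|\operatorname{diag}(u)J\operatorname{diag}(v)\|\le\|J\|_{\max}\|u\|\|v\|$$
shows that $\Theta$ satisfies (8) with $R=4L$.

Line 2 projects $C[k-1]$ onto a closed convex set containing $\Theta(x^{k-1})$, so its gain is nonnegative. After that line,
$$\tfrac12D_{k-1}p^k=(\Theta(x^{k-1})-C[k-1])s^k+\tfrac12D_{k-1}q^k.$$
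Thus line 9 is the update of Lemma 2. Together with Lemma 1(c), this yields
$$\tfrac14\sum_{k\le\tau}\|D_{k-1}p^k\|^2\le32L^2\Lambda+7\Lambda Q^2\le8\Lambda Q^2.$$

Finally, $\|D_kp^k\|\le\|D_{k-1}p^k\|+3Q\delta_k$. Squaring and summing gives the bound $64\Lambda Q^2+72\Lambda Q^2$. ∎

*Proof of Theorem 1.* We work on the event (9). The function $\Phi_k-\omega h$ is affine, and the entropy makes every proximal point strictly positive. So the three-point inequality for $z^+=\operatorname{prox}_k(\eta,y)$ and $u\in\mathcal X$ reads
$$\eta\big[\langle y,z^+-u\rangle+g(z^+)-g(u)\big]\le\Phi_k(u)-\Phi_k(z^+)-\omega V(u,z^+).$$
Apply it to line 3 with comparison point $z^k$, and to line 7 with comparison point $u$. Adding the results gives
$$\begin{aligned}\eta_k\big[\langle\Delta^k,x^k-u\rangle+g(x^k)-g(u)\big]\le{}&\alpha\langle p^k,x^k-z^k\rangle+\Phi_k(u)-\omega V(u,z^k)\\&-\Phi_k(x^k)-\omega V(z^k,x^k).\end{aligned}\tag{11}$$

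The choice of $z^0$ ensures $V(u,z^0)\le\ln d$. Hence
$$\sum_{k=1}^\tau\big[\Phi_k(u)-\omega V(u,z^k)\big]=\sum_{j=1}^K\frac1{j^2}\sum_{k=1}^\tau\big[V(u,z^{k-j})-V(u,z^k)\big]\le\sum_{j=1}^K\frac{\ln d}j\le\ell\ln d.$$

By Lemma 6, $\alpha\|p^k\|_\infty\le1/4$. Then (5) and Young's inequality give
$$\alpha\langle p^k,x^k-z^k\rangle\le2\alpha\|D_kp^k\|\,\rho(x^k,z^k)+\tfrac14\rho(x^k,z^k)^2\le4\alpha^2\|D_kp^k\|^2+\tfrac12V(z^k,x^k).$$
The first terms on the right sum to at most $4\cdot136/1600<1/2$.

Sum (11) over $k\le\tau$, and use (9) to replace $\Delta^k$ by $F(x^k)$. For every $u\in\mathcal X$ we get
$$\sum_{k=1}^\tau\eta_k\big[\langle F(x^k),x^k-u\rangle+g(x^k)-g(u)\big]+\tfrac12\mathcal E_\tau\le\ell\ln d+1.\tag{12}$$

For $u=x^*$, every bracket is nonnegative by monotonicity. Therefore $\mathcal E_\tau\le2\ell\ln d+2$, which forces $\tau=K$. Monotonicity, convexity of $g$ and (12) now give
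$$\operatorname{Gap}(\bar x)\le\frac{\ell\ln d+1}{\sum_k\eta_k}.$$

It remains to bound the stepsizes. By (7) and $n\le2M/b$,
$$\sum_{k=1}^Kr_k^2\le1+4\Lambda+8\beta^2n\Lambda\le16\Lambda\Big(1+\frac{M^2\bar L^2}{b^3L^2}\Big).$$
Jensen's inequality gives $\sum_k\eta_k\ge\alpha K^{3/2}\big(\sum_kr_k^2\big)^{-1/2}$. Consequently,
$$\operatorname{Gap}(\bar x)\le25600\,\lambda\Lambda^{3/2}(\ell\ln d+1)\left[\frac L{K^{3/2}}+\frac{M\bar L}{(bK)^{3/2}}\right].\qquad∎$$

## B Proof of Theorem 2

We hide a null vector in a sum of Gaussian matrices and show that solving a certain game reveals it. Planted vectors and Gaussian conditioning were used for a single matrix in [3, 17, 20]. Here each summand is observed on a different subspace. We summarize all these subspaces by one matrix, defined by a fixed-point equation that resembles Tyler's estimator [18].

Let $N$ exceed a sufficiently large absolute constant, and put $\gamma=N^{-6}$. Let $u$ be uniform on the unit sphere of $\mathbb R^N$. Let $G,G_m,E_m$ be standard Gaussian $N\times N$ matrices, with all these objects independent. Define
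$$A=G(I-uu^\top),\qquad A_m=G_m-\frac1M\sum_{j}G_j+\frac A{\sqrt M},\qquad H_m=A_m+\sqrt\gamma\,E_m.$$
Then $A=M^{-1/2}\sum_mA_m$ and $Au=0$. A *probe* $(m,v)$ returns $H_mv$ and $H_m^\top v$.

We also use a reference law $\mathbb P_0$, under which $A=G$. Under this law the $A_m$ are independent standard Gaussian matrices.

**Lemma 7.** *To every family of orthogonal projectors $\Pi_1,\dots,\Pi_M$ one can assign a matrix $W$, monotone in the projectors, with $I\preceq W\preceq(1+100/\gamma)I$ and the following properties.*

*(a) $\operatorname{tr}(I-W^{-1})\le\frac{100}M\sum_m\operatorname{rank}\Pi_m$.*

*(b) $\frac1M\sum_m(W+\Pi_m/\gamma)^{-1}\otimes(W+\Pi_m/\gamma)^{-1}\succeq0.98\,W^{-1}\otimes W^{-1}$.*

*(c) If a unit vector $v$ lies in the range of every $\Pi_m$, then $I-W^{-1}\succeq\frac12vv^\top$.*

*Proof.* For $W\succ0$ and $P\succeq0$, the parallel sum [2] is $W:P=W-W(W+P)^{-1}W$. It satisfies
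$$x^\top(W:P)x=\min_y\big[(x-y)^\top W(x-y)+y^\top Py\big].$$
Hence it is monotone in both arguments, and $0\preceq W:P\preceq P$. Starting from $I$, iterate the map
$$W\mapsto I+\frac{100}M\sum_mW:(\Pi_m/\gamma).$$
The iterates increase and are bounded by $(1+100/\gamma)I$. Their limit $W$ is a fixed point, and it is monotone in the projectors.

Put $X_m=W^{1/2}(W+\Pi_m/\gamma)^{-1}W^{1/2}$. The fixed-point equation becomes
$$I-W^{-1}=\frac{100}M\sum_m(I-X_m).$$
Here $0\preceq I-X_m\preceq I$ and $\operatorname{rank}(I-X_m)=\operatorname{rank}\Pi_m$. This proves (a).

The same equation gives $\frac1M\sum_mX_m\succeq0.99I$. Since $(I-X_m)\otimes(I-X_m)\succeq0$,
$$X_m\otimes X_m\succeq X_m\otimes I+I\otimes X_m-I.$$
Averaging over $m$ proves (b).

In case (c), monotonicity gives $W\succeq I+100\,(I:vv^\top)=I+50vv^\top$, which suffices. ∎

**Lemma 8.** *Let $y$ have density proportional to $\exp(-\frac12y^\top Ry)$ on the unit sphere of $\mathbb R^N$, where $R\succeq0$. If at least $N/2$ eigenvalues of $R$ are at most $N/4$, then $\mathbb E\,yy^\top\preceq\frac4NI$.*

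*Proof.* Work in an eigenbasis of $R$, with eigenvalues $\mu_i$. By sign symmetry, $\mathbb E\,yy^\top$ is diagonal. For $i\ne j$, integrate by parts along the rotation field $y_i\partial_j-y_j\partial_i$, with test function $y_iy_j$. This gives
$$\mathbb E[y_i^2-y_j^2]=(\mu_j-\mu_i)\,\mathbb E[y_i^2y_j^2],$$
which is also trivially true for $i=j$. Sum over all $j$ with $\mu_j\le N/4$. The result is $\frac N2\mathbb Ey_i^2-1\le\frac N4\mathbb Ey_i^2$. ∎

**Lemma 9.** *If a randomized method makes at most $T$ adaptive probes and outputs a unit vector $\hat u$, then*
$$\mathbb E\langle\hat u,u\rangle^2=O\Big(\Big(\frac TM+1\Big)\frac{\ln N}N\Big).$$

*Proof.* We may fix the internal randomness and assume that exactly $T$ probes are made. Append the $M$ probes $(m,\hat u)$, and put $T'=T+M$. We may assume $100T'/M\le N/1000$, since otherwise the claim is trivial.

Let $\Pi_m^t$ project onto the span of the vectors sent to summand $m$ during the first $t$ probes. Let $W_t$ be the corresponding matrix from Lemma 7, so that $W_0=I$. The matrix
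$$S_t=I-W_t^{1/2}W_{t+1}^{-1}W_t^{1/2}\succeq0$$
is determined by the first $t$ answers.

For $w\ge1$ we have $1-1/w\le\ln w\le(1-1/w)(1+\ln w)$. With Lemma 7(a), this gives
$$\sum_{t<T'}\operatorname{tr}S_t\le\ln\det W_{T'}\le\frac{100T'}M\big(1+\ln(1+100/\gamma)\big)=:\Gamma.\tag{13}$$

*Step 1: the reference posterior.* Fix $t$ and drop it from the notation $W_t,\Pi_m^t$. The first $t$ answers reveal the image of $H_m$ under the orthogonal projector
$$\mathcal P_m=I-(I-\Pi_m)\otimes(I-\Pi_m).$$
Each probe depends only on earlier answers, so the usual Gaussian conditioning applies. Under $\mathbb P_0$, the $A_m$ are conditionally independent Gaussians with precision matrices
$$I+\mathcal P_m/\gamma\preceq(I+\Pi_m/\gamma)\otimes(I+\Pi_m/\gamma)\preceq(W+\Pi_m/\gamma)\otimes(W+\Pi_m/\gamma).$$
By Lemma 7(b), the conditional covariance $\mathcal C$ of $A$ satisfies $\mathcal C\succeq0.98\,W^{-1}\otimes W^{-1}$.

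For the analysis only, reveal also
$$\big(W\otimes W/0.98-\mathcal C^{-1}\big)^{1/2}\operatorname{vec}A+\zeta_t,$$
where $\zeta_t$ is a fresh standard Gaussian vector. Let $\mathcal D_t$ consist of this observation and the first $t$ answers. Under $\mathbb P_0$ and given $\mathcal D_t$, the matrix $A$ is Gaussian with some mean $\hat A$ and with covariance exactly $0.98\,W^{-1}\otimes W^{-1}$.

*Step 2: the posterior of $u$.* Given $A$, the data have the same law in both models. By Bayes' formula, its density with respect to the $\mathbb P_0$-law of $\mathcal D_t$ is the ratio of the reference posterior and prior densities at $A$.

This formula holds for every $A$, including singular ones. Indeed, because of the noise $E_m$ and $\zeta_t$, the newly observed coordinates have positive densities that are continuous in $A$.

Given $u$, the matrix $A$ is standard Gaussian on the subspace $\{Au=0\}$. Integrating the ratio over this subspace shows that the likelihood of $u$ is $(2\pi)^{N/2}$ times the reference posterior density of $Au$ at zero. With $s^2=u^\top W^{-1}u$, this likelihood equals
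$$Z(u)=0.98^{-N/2}(\det W)^{1/2}\,s^{-N}\exp\Big(-\frac{u^\top\hat A^\top W\hat Au}{2\cdot0.98\,s^2}\Big)\le e^{O(N\ln N)}.\tag{14}$$

Substitute $y=W^{-1/2}u/s$. The Jacobian of this map of the sphere is $(\det W)^{-1/2}s^{-N}$, so it absorbs the factor $s^{-N}$. Therefore, given $\mathcal D_t$, the vector $y$ has density proportional to $\exp(-\frac12y^\top Ry)$, where
$$R=\frac1{0.98}\,(W^{1/2}\hat AW^{1/2})^\top(W^{1/2}\hat AW^{1/2}).$$

*Step 3: typical data.* Call $\mathcal D_t$ *good* if $\|\hat A\|^2\le N^2/20$, and *bad* otherwise. Suppose that it is good.

Since $\operatorname{tr}(I-W^{-1})\le N/1000$, at most $0.011N$ eigenvalues of $W$ exceed $1.1$. Replacing them by $1.1$ changes $W^{1/2}\hat AW^{1/2}/\sqrt{0.98}$ by a matrix of rank at most $0.022N$.

The modified matrix has squared Frobenius norm at most $1.21N^2/(20\cdot0.98)<N^2/16$. So at most $N/4$ of its squared singular values exceed $N/4$. By interlacing, at least $N/2$ eigenvalues of $R$ are at most $N/4$, and Lemma 8 applies.

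Since $s\le1$, we obtain for all data
$$\mathbb E\big[u^\top(W_t^{-1}-W_{t+1}^{-1})u\,\big|\,\mathcal D_t\big]\le\mathbb E[y^\top S_ty\mid\mathcal D_t]\le\Big(\frac4N+\mathbf 1\{\mathcal D_t\text{ bad}\}\Big)\operatorname{tr}S_t.\tag{15}$$

*Step 4: bad data.* Under $\mathbb P_0$, the conditional mean of $\|A-\hat A\|^2$ is $0.98(\operatorname{tr}W^{-1})^2\ge0.97N^2$. Its conditional variance is at most $2N^2$. By Chebyshev's inequality and symmetry, with conditional probability at least $1/4$ we have both
$$\|A-\hat A\|^2\ge0.96N^2\qquad\text{and}\qquad\langle\hat A,A-\hat A\rangle\ge0.$$
For bad data, these imply the event $\mathcal B=\{\|A\|^2\ge1.01N^2\}$. Hence $\mathbf 1\{\mathcal D_t\text{ bad}\}\le4\,\mathbb P_0(\mathcal B\mid\mathcal D_t)$.

The chi-square tail bound gives $\mathbb P_0(\mathcal B)\le e^{-\Omega(N^2)}$. Changing measure by (14) and then using (13), we get for large $N$
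$$\sum_{t<T'}\mathbb E\big[\mathbf 1\{\mathcal D_t\text{ bad}\}\operatorname{tr}S_t\big]\le4e^{O(N\ln N)}\,\mathbb E_0\Big[\mathbf 1_{\mathcal B}\sum_{t<T'}\operatorname{tr}S_t\Big]\le\frac\Gamma N.$$

Finally, take expectations in (15), sum over $t$, and apply Lemma 7(c):
$$\tfrac12\,\mathbb E\langle\hat u,u\rangle^2\le\mathbb E\,u^\top(I-W_{T'}^{-1})u\le\frac{5\Gamma}N.\qquad∎$$

*Proof of Theorem 2.* We treat the three terms in turn.

*The term $M$.* Take $\mathcal X=\triangle^2$. Let all summands vanish except one, chosen uniformly, which equals the constant $\pm3M\varepsilon(1,-1)$ with a uniform sign. No point has gap at most $\varepsilon$ for both signs. A method with $T$ calls finds the special summand with probability at most $T/M$. So it succeeds with probability at most $\frac12+\frac T{2M}$, and $T\ge M/3$.

*The term $(M\bar L/\varepsilon)^{2/3}$.* Write
$$H=M^{-1/2}\sum_mH_m=A+\sqrt\gamma\,E,$$
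where $E$ is standard Gaussian. Let $C_0\ge1$ be a large absolute constant and put $\Sigma=C_0\sqrt{\ln(MN)}\ge2$. With probability at least $0.9$, all of the following hold:

(i) all entries of $H$ and of the $H_m$ are at most $\Sigma$ in absolute value, and $\|E\|_{\max}\le N$;

(ii) $1/C_0\le\sqrt N\,|u_1|\le C_0$;

(iii) every $x\perp u$ satisfies $\|x\|\le C_0\sqrt N\,\|Ax\|$ and $|x_1|\le C_0\|Ax\|$.

Property (i) follows from a union bound, since given $u$ the entries are centered Gaussians of variance at most $2$. Property (ii) is elementary.

For (iii), restrict $A$ to $u^\perp$ and delete one row. Given $u$, the result is a square standard Gaussian matrix $G'$ of size $N-1$. By [16], for every fixed unit vector $v$ and every $t>0$,
$$\mathbb P\big(\|G'^{-1}\|_{\mathrm{op}}\ge t\big)\le\frac{2.35\sqrt N}t,\qquad\mathbb P\big(\|G'^{-1}v\|\ge t\big)\le\frac1t.$$
Use the first bound for $G'$. Use the second for its transpose, with $v$ along the projection of the first basis vector onto $u^\perp$.

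Put $a=1/(C_0N)$. Consider the game over $\|x\|_1\le1$ and $\|(y_0,y)\|_1\le1$ with summands
$$f_m(x;y_0,y)=\frac{\bar L}{4\Sigma}\Big(\langle y,H_mx\rangle+\frac{y_0(x_1-a)}{\sqrt M}\Big).$$
Represent the two balls by simplices, and multiply $a$ by the sum of the first player's simplex coordinates, which equals one. This gives a game of the form (3) in total dimension $4N+2$. For larger $d$, place it on a face of the simplex.

Under (i), Assumption 1 holds with constant $\bar L$ for the summands and $\bar L/\sqrt M\le L$ for their mean. Two probes simulate one oracle call. The primal objective is
$$\frac{\bar L}{4\Sigma\sqrt M}\,\varphi(x),\qquad\varphi(x)=\max\{\|Hx\|_\infty,\ |x_1-a|\}.$$
By (ii), the point $au/u_1$ is feasible. By (i), it satisfies $\varphi\le\sqrt\gamma\,N=N^{-2}$.

Let $c_1=1/(8C_0^3)$, and suppose that
$$\varepsilon\le\frac{c_1\bar L}{4\Sigma\sqrt M\,N^{3/2}}.\tag{16}$$
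An output with gap at most $\varepsilon$ then gives a point $\hat x$ with $\varphi(\hat x)\le c_1N^{-3/2}+N^{-2}$. For large $N$, it follows that
$$\hat x_1\ge\frac{3a}4,\qquad\|A\hat x\|\le\sqrt N\big(\varphi(\hat x)+N^{-2}\big)\le\frac{2c_1}N.$$

Write $\hat x=\mu u+x^\perp$ with $x^\perp\perp u$. By (iii), $|x_1^\perp|\le a/4$ and $\|x^\perp\|\le1/(4C_0^2\sqrt N)$. By (ii),
$$|\mu|\ge\frac a{2|u_1|}\ge\frac1{2C_0^2\sqrt N}\ge\|x^\perp\|.$$
Hence $\hat u=\hat x/\|\hat x\|$ satisfies $\langle\hat u,u\rangle^2\ge1/2$.

Run the method on this random instance, stopping it at its worst-case budget. If no nonzero $\hat x$ is produced, take any unit vector as $\hat u$. Then
$$\mathbb E\langle\hat u,u\rangle^2\ge0.9\cdot\tfrac23\cdot\tfrac12=0.3.$$
By Lemma 9, the budget is $\Omega(MN/\ln N)$.

Now choose
$$N=\left\lfloor c_2\Big(\frac{\bar L}{\varepsilon\sqrt{M\ln(M\bar L/\varepsilon)}}\Big)^{2/3}\right\rfloor$$
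with a small absolute constant $c_2$, so that (16) holds. If $N$ exceeds the absolute constant required above, we obtain the claimed bound on calls. Otherwise that bound is $O(M)$, and it follows from the first part of the proof.

*The term $(L/\varepsilon)^{2/3}$.* Apply the bound on calls with one summand and constant $L$, and take $M$ identical copies of that summand. A round then reveals no more than a single call. This gives the stated bound on rounds. ∎
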